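\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\MCB}{\mathrm{MCB}}
\newcommand{\DM}{\mathrm{D}^{\MC}}
\newcommand{\DR}{\mathrm{D}^{\ROC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Comparing Probabilistic Classifiers: Murphy and ROC\\ Differences Agree up to a Change of Coordinates}
\author{Claude}
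\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two probabilistic classifiers can be compared through their expected costs, in a Murphy diagram, or through their attainable error rates, in a receiver operating characteristic (ROC) display. For calibrated forecasts of a binary outcome, Dimitriadis, Gneiting, Jordan and Vogel proved that both displays have equally many crossing points. We prove that the Murphy difference and the ROC difference are the same function up to a change of coordinates, for any finite number of classes and with no condition on the forecast distributions. A homeomorphism carries one difference exactly onto the other, once certain places where the two ROC surfaces run parallel are removed. Without removing them, a homeomorphism does so up to an arbitrarily small uniform error, and an example shows that the error cannot always be zero. For every margin, the regions where one forecast leads by more than that margin are homeomorphic. For miscalibrated forecasts, the difference of the miscalibration components bounds the discrepancy. The proof links a difference of convex functions to the difference of their conjugates by a flow built from Moreau envelopes.
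\end{abstract}

\section{Introduction}

Diagnoses, credit ratings and weather warnings are categorical outcomes for which competing probability forecasts are routinely issued. It is rare for one forecast to serve every user best, so a comparison should say where each competitor leads, and by how much. Murphy diagrams \citep{Ehm} answer this question in terms of the user's costs. ROC curves answer it in terms of error rates.

The central theoretical result of \citet[Theorem 2(b)]{DGJV} connects the two answers. Consider two calibrated forecasts of a binary outcome whose distribution functions cross finitely often. Then the difference $\DM$ of the Murphy curves and the difference $\DR$ of the ROC curves change sign equally often. With three or more classes, however, the curves become surfaces, which cross along sets of positive dimension. The region where a forecast leads can have holes and handles, and a count no longer describes it.

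In this article we replace the equality of counts by the identity
\begin{equation}\label{eq:main}
\DR\circ\Phi=\DM,
\end{equation}
where $\Phi$ is a homeomorphism from costs to ROC indices. It holds for any finite number of classes, outside an explicitly described set of degenerate critical points. It matches all levels of the two differences at once, including the crossing loci. Two companion statements need no exceptional set: \eqref{eq:main} holds up to any prescribed uniform error, and the regions where the differences lie in a given open set are homeomorphic. These statements form Theorem~\ref{thm:main}. The crossing theorem follows from the case of two classes and level zero.

Several lines of work are related. The convex duality between the ROC curve and the cost curve of one classifier is well known \citep{DH,RW}, as are multiclass ROC surfaces and their relation to Bayes costs \citep{EMK,STO}. \citet{DW} carry the crossing count over to Lorenz and Murphy curves of mean-calibrated predictors, where the displays are still curves. On the side of convex analysis, \citet{Toland} and \citet{Singer} related the extrema of a difference $f-g$ of convex functions to those of the difference $g^*-f^*$ of their conjugates, and Toland also matched critical points. For differences of polyhedra, a correspondence at the level of cohomology is used in toric geometry \citep{AP}. Closest to our work is \citet[Section 3.7]{Zhang}, who shows in Banach space settings that conjugation preserves homotopy types of sublevel sets, Morse critical points, min--max values and handle decompositions. These results compare invariants of the two functions. We work in finite dimensions and construct a change of variables between the functions themselves, which to our knowledge is new.

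Sections~\ref{sec:Murphy} and~\ref{sec:ROC} define the two surfaces. Section~\ref{sec:link} describes the results and illustrates them in idealized scenarios, and Section~\ref{sec:disc} discusses their limits. Precise statements and all proofs are in Appendix~\ref{app}.

\section{Murphy surfaces compare expected costs}\label{sec:Murphy}

Let the outcome $Y$ take values in $\{0,\dots,K-1\}$, where $K\ge2$. A forecast is a random probability vector $X=(X(0),\dots,X(K-1))$, and $\QQ$ denotes the joint law of the forecasts and the outcome. The forecast is \emph{calibrated} if $\QQ(Y=k\mid X)=X(k)$ almost surely for all $k$.

A user selects an action $a$ from a finite set and incurs a vector $e(a,Y)\in[0,1]^m$ of errors of $m\ge2$ types. In the \emph{classwise} setting the actions are the classes, $m=K$, and $e_k(a,y)$ is the indicator that $y=k$ and $a\ne k$. The full confusion matrix is covered by taking $m=K(K-1)$, with one indicator for each off-diagonal entry. The relative costs of the errors form a vector in the simplex
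\[
\Delta=\{\theta\in[0,\infty)^m:\ip{\theta}{\one}=1\},\qquad \one=(1,\dots,1),
\]
whose relative interior we denote by $\Delta^\circ$.

Let $a_\theta(x)$ minimize $\sum_k x(k)\ip{\theta}{e(a,k)}$, with ties broken in a fixed order. The \emph{Murphy surface} of $X$ and the \emph{Murphy difference} of two forecasts are given by
\[
M_X(\theta)=\EE\,\ip{\theta}{e(a_\theta(X),Y)}\qquad\text{and}\qquad \DM=M_{X_1}-M_{X_2}.
\]

Consider the mean error vectors $\EE\,e(a,Y)$ of all rules that draw $a$ with probabilities depending on $X$ only. Their closure is a compact convex set $\mathcal R_X$, and
\[
B_X(\theta)=\min_{r\in\mathcal R_X}\ip{\theta}{r}
\]
is concave and Lipschitz. Conditioning on $X$ shows that $B_X$ is the Murphy surface of the recalibrated forecast $\QQ(Y=\cdot\mid X)$. Thus the \emph{miscalibration component} $\MCB_X=M_X-B_X$ is nonnegative, and it vanishes if $X$ is calibrated.

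\section{ROC surfaces compare attainable error rates}\label{sec:ROC}

\subsection{The ROC difference and contacts}

The \emph{ROC surface} of $X$ is the boundary of $\mathcal R_X+[0,\infty)^m$. In the classwise setting, dividing the coordinates by the class probabilities gives the customary conditional error rates. Following \citet{DGJV}, who build on \citet{HFF}, we compare two surfaces along parallel lines. We index the lines by $v\in E=\{v\in\R^m:\ip{v}{\one}=0\}$.

By separation, $r$ belongs to $\mathcal R_X+[0,\infty)^m$ if and only if $\ip{\theta}{r}\ge B_X(\theta)$ for all $\theta\in\Delta$. Hence the line $s\mapsto s\one-v$ meets the ROC surface exactly once, namely at
\begin{equation}\label{eq:rho}
s=\rho_X(v)=\max_{\theta\in\Delta}\{\ip{\theta}{v}+B_X(\theta)\}.
\end{equation}
The \emph{ROC difference} is the function $\DR=\rho_{X_1}-\rho_{X_2}$ on $E$. Negative values of either difference favor $X_1$.

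We call $(\theta,v)\in\Delta\times E$ a \emph{contact} if $\theta$ attains the maximum in \eqref{eq:rho} for both forecasts. At a contact the surfaces run parallel: at their points of index $v$, both have a supporting hyperplane with normal $\theta$. Let $\Gamma^\MC$ and $\Gamma^\ROC$ be the sets of costs and of indices that occur in contacts. Convex functions are differentiable almost everywhere, so up to null sets these are the sets where $B_{X_1}-B_{X_2}$ and $\DR$ have zero gradient. A contact is \emph{simple} if $\theta\in\Delta^\circ$ and no other contact has the same $\theta$ or the same $v$.

\subsection{The binary case}\label{sec:binary}

Take the classwise setting with $K=2$, and write $\theta=(\theta_0,1-\theta_0)$ and $\pi_0=\QQ(Y=0)$. For a calibrated forecast, let $F$ and $Q$ be the distribution and quantile functions of $X(1)$. Then $M_X(\theta)=\theta_0\pi_0-\int_0^{\theta_0}F$. With $c=\pi_0+v_0-v_1$, equation \eqref{eq:rho} becomes $\rho_X(v)=v_1+\max_{\theta_0}\{\theta_0c-\int_0^{\theta_0}F\}$. Therefore
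\begin{equation}\label{eq:binary}
\DM=\int_0^{\theta_0}(F_2-F_1)\qquad\text{and}\qquad \DR=\int_0^c(Q_1-Q_2)\quad\text{for } c\in[0,1],
\end{equation}
while $\DR=0$ for all other $c$. These are exactly the differences in Lemma 1 of \citet{DGJV}. For $0<\theta_0<1$, a contact is a point $(\theta_0,c)$ where the graphs of $F_1$ and $F_2$ meet, after their jumps have been filled in.

\section{Linking the displays: One function in two coordinate systems}\label{sec:link}

\subsection{Guarantees under calibration}

The first two facts summarize Theorem~\ref{thm:main}. They apply to discrete, continuous and mixed forecast distributions alike.

\begin{fact}\label{fact:regions}
For two calibrated forecasts and any open set $I\subseteq\R$, the region of $\Delta^\circ$ where $\DM\in I$ is homeomorphic to the region of $E$ where $\DR\in I$.
\end{fact}

In Scenario A there are three equally likely classes, and errors are counted classwise. The first forecaster learns the true class with probability $\frac13$, and otherwise learns nothing. The second is told one of the two wrong classes, chosen at random. Both report their conditional probabilities. If $\theta_{(1)}\ge\theta_{(2)}\ge\theta_{(3)}$ are the ordered costs, then
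\[
\DM(\theta)=\frac{2\theta_{(1)}+\theta_{(2)}}{6}-\frac{1+2\theta_{(1)}}{9}=\frac{\theta_{(2)}-2\theta_{(3)}}{18}.
\]
So the first forecast leads on a three-pointed star, and the second on three disjoint triangles. By Fact~\ref{fact:regions}, the first ROC surface is the better one over a single open topological disc, and the second over exactly three.

\begin{fact}\label{fact:exact}
For two calibrated forecasts, a homeomorphism turns the ROC difference exactly into the Murphy difference, once the contacts that are not simple are removed. If nothing is removed, the same holds up to an arbitrarily small uniform error.
\end{fact}

Scenario B shows that the qualifications are needed. The outcome is binary and both forecasts are calibrated. The first issues $0,\frac25,\frac45$ with probabilities $\frac14,\frac14,\frac12$. The second issues $\frac15,\frac35,1$ with probabilities $\frac12,\frac14,\frac14$. By \eqref{eq:binary}, $\DM$ is negative on $(0,\frac25)$, zero on $[\frac25,\frac35]$ and positive on $(\frac35,1)$. In contrast, $\DR$ is negative on $(0,\frac12)$ and positive on $(\frac12,1)$. A monotone map that satisfies \eqref{eq:main} on $(0,1)$ must send all of $[\frac25,\frac35]$ to $\frac12$, so it is not injective. The pairs involved are contacts that fail to be simple.

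Densities remove this obstruction without limiting the possible shapes, as Proposition~\ref{prop:density} shows.

\begin{fact}\label{fact:density}
In the classwise setting, if one of two calibrated forecasts has a positive density, then \eqref{eq:main} holds on all of $\Delta^\circ$. Up to a positive factor, every smooth function with compact support in $\Delta^\circ$ is the Murphy difference of such a pair.
\end{fact}

In particular, every open set with closure in $\Delta^\circ$ is the region where some calibrated forecast beats another. Since homotopy equivalent open sets need not be homeomorphic, Fact~\ref{fact:regions} carries more information than a homotopy equivalence would.

\subsection{The effect of miscalibration}

Without calibration, Facts~\ref{fact:regions} and~\ref{fact:exact} hold with $\DM-(\MCB_{X_1}-\MCB_{X_2})$ in place of $\DM$. Corollary~\ref{cor}(b) gives the following consequence.

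\begin{fact}
For arbitrary forecasts, a change of coordinates brings the two differences within any uniform distance that exceeds the largest gap between the miscalibration components.
\end{fact}

\section{Discussion}\label{sec:disc}

The agreement of crossing counts is a consequence of an equivalence between the two differences as functions, and this equivalence holds for any number of classes. One can therefore study the topology of a multiclass ROC comparison on the cost simplex, where each value is just a mean score.

The change of coordinates depends on the pair of forecasts and need not preserve volume. Rankings by integrated summaries, such as the Brier score and the area under the ROC curve, can thus still disagree. We have not refined part (a) of Theorem 2 in \citet{DGJV}, which bounds the crossing count in terms of $F_1-F_2$. Our arguments also use a Lipschitz condition and finite dimensions, so they do not cover the unbounded predictors of \citet{DW} or the Banach spaces of \citet{Zhang}. Extensions in these directions remain open, as does the treatment of sampling uncertainty.

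\appendix
\section{Precise statements and proofs}\label{app}

We show that both differences are equivalent to a third function, a difference of Moreau envelopes. This regularization and its critical points were studied by \citet{HU} and \citet{THP}. The linear equation \eqref{eq:transport} below comes from the classical uniqueness proof for Hamilton--Jacobi equations \citep[Section 3.3]{Evans}. Integrating such an equation to obtain a change of variables is the path method of \citet{Moser}, and Lemma~\ref{lem:exact} uses a pseudo-gradient field in the manner of \citet{Chang}. The main difficulty is that the flow ceases to be injective when the regularization vanishes.

\subsection{Moreau envelopes on a polyhedron}

Until Section~\ref{app:main}, $E$ is any Euclidean space and $C=\{\ell_1\ge0,\dots,\ell_n\ge0\}$ is a polyhedron with nonempty interior $C^\circ$, where the $\ell_j$ are affine and nonconstant. We allow $n=0$, meaning $C=E$. The normal cone $N(x)$ at $x\in C$ is generated by those $-\nabla\ell_j$ for which $\ell_j(x)=0$. Hence
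\begin{equation}\label{eq:cones}
N(x')\subseteq N(x)\quad\text{for all $x'\in C$ sufficiently close to $x$.}
\end{equation}
Let $f$ and $g$ be convex, $L$-Lipschitz on $C$ with $L>0$, and equal to $+\infty$ outside $C$. Put
\[
D=f-g\ \text{ on } C,\qquad \Gamma=\{x\in C:\partial f(x)\cap\partial g(x)\ne\emptyset\},\qquad \Lambda=L+2\sqrt n .
\]

We use the following standard facts \citep{RoWe,BC}. Subdifferentials are monotone. For a finite convex function they are nonempty, compact, convex and upper semicontinuous, and restricting the function to $C$ adds $N(x)$ to them. For $\lambda>0$, the minimum in the Moreau envelope
\[
f_\lambda(x)=\min_{x'}\Big\{f(x')+\frac{|x-x'|^2}{2\lambda}\Big\}
\]
is attained at a unique point $x^f$. This point is continuous in $(\lambda,x)$ and is characterized by $(x-x^f)/\lambda\in\partial f(x^f)$. The envelope is convex in $x$ and $C^1$ in $(\lambda,x)$, with
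\[
\nabla f_\lambda(x)=(x-x^f)/\lambda\qquad\text{and}\qquad \partial_\lambda f_\lambda=-\tfrac12|\nabla f_\lambda|^2,
\]
and $\nabla f_\lambda$ is $1/\lambda$-Lipschitz. Here and below, $\nabla$ acts on the spatial variable only. Finally, the convex conjugate $f^*$ satisfies Moreau's identity
\begin{equation}\label{eq:Moreau}
f_1+(f^*)_1=\tfrac12|\cdot|^2 .
\end{equation}

Define $W(\lambda,x)=f_\lambda(x)-g_\lambda(x)$, $H=W(1,\cdot)$ and $Z=\{z\in E:\nabla H(z)=0\}$. Subtracting the equations for the two envelopes gives
\begin{equation}\label{eq:transport}
\partial_\lambda W+\ip{b}{\nabla W}=0,\qquad\text{where } b=\tfrac12(\nabla f_\lambda+\nabla g_\lambda).
\end{equation}

To pass between $C^\circ$ and $E$, we use the following map, shown with its Jacobian:
\[
T_\lambda(w)=w-\lambda^2\sum_j\frac{\nabla\ell_j}{\ell_j(w)},\qquad
T_\lambda'(w)=\mathrm{Id}+\lambda^2\sum_j\frac{\nabla\ell_j\nabla\ell_j^{\top}}{\ell_j(w)^2}.
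\]
For $x\in E$, the strictly convex function $\frac12|w-x|^2-\lambda^2\sum_j\log\ell_j(w)$ of $w\in C^\circ$ tends to infinity at the boundary and at infinity. Its unique critical point is the unique solution of $T_\lambda(w)=x$. As $T'_\lambda$ is positive definite, $(\lambda,w)\mapsto(\lambda,T_\lambda(w))$ is a diffeomorphism of $(0,\infty)\times C^\circ$ onto $(0,\infty)\times E$. Put $G(\lambda,w)=W(\lambda,T_\lambda(w))$.

\begin{lemma}\label{lem:est}
Let $\lambda>0$, $w\in C^\circ$ and $x=T_\lambda(w)$, and let $\bar x$ be the point of $C$ nearest to $x$. Then $|w-\bar x|\le\sqrt n\,\lambda$, and both $x^f$ and $x^g$ are within $L\lambda$ of $\bar x$. Moreover,
\[
|\nabla W(\lambda,x)|\le2L,\qquad |G(\lambda,w)-D(w)|\le L\Lambda\lambda,\qquad |\partial_\lambda G(\lambda,w)|\le3L\Lambda .
\]
\end{lemma}

\begin{proof}
Since $x-\bar x\in N(\bar x)$,
\[
|w-\bar x|^2\le\ip{w-x}{w-\bar x}=\lambda^2\sum_j\frac{\ell_j(w)-\ell_j(\bar x)}{\ell_j(w)}\le n\lambda^2 .
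\]
For the same reason, $q_f=\ip{x-\bar x}{\bar x-x^f}\ge0$. The subgradient inequality at $x^f$ gives
\[
q_f+|\bar x-x^f|^2=\ip{x-x^f}{\bar x-x^f}\le\lambda\big(f(\bar x)-f(x^f)\big)\le L\lambda|\bar x-x^f| .
\]
Thus $|\bar x-x^f|\le L\lambda$ and $q_f\le L^2\lambda^2$. It also follows that
\[
0\le|x-x^f|^2-|x-\bar x|^2\le2L^2\lambda^2,\qquad
f(\bar x)-L^2\lambda\le f_\lambda(x)-\frac{|x-\bar x|^2}{2\lambda}\le f(\bar x).
\]
The same bounds hold for $g$. As $\nabla W=(x^g-x^f)/\lambda$, subtraction yields
\[
|\nabla W|\le2L,\qquad |\ip{\nabla W}{x-\bar x}|\le L^2\lambda,\qquad |\partial_\lambda W|\le L^2,\qquad |W-D(\bar x)|\le L^2\lambda .
\]
Because $D$ is $2L$-Lipschitz, $|G-D(w)|\le L^2\lambda+2L\sqrt n\,\lambda=L\Lambda\lambda$. Finally, $\partial_\lambda T_\lambda(w)=2(x-w)/\lambda$. Writing $x-w=(x-\bar x)+(\bar x-w)$, we obtain $|\partial_\lambda G|\le L^2+2L^2+4L\sqrt n\le3L\Lambda$.
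\end{proof}

\subsection{A flow that preserves the difference}

\begin{lemma}\label{lem:flow}
There is a continuous map $(\lambda,z)\mapsto h_\lambda(z)$ from $[0,\infty)\times E$ to $C$ with the following properties, where $p=h_0$.
\begin{enumerate}
\item[(i)] The map $(\lambda,z)\mapsto(\lambda,h_\lambda(z))$ is a homeomorphism of $(0,\infty)\times E$ onto $(0,\infty)\times C^\circ$.
\item[(ii)] For each $z$, the path $\lambda\mapsto h_\lambda(z)$ is $\Lambda$-Lipschitz.
\item[(iii)] For all $\lambda>0$ and all $z$, we have $G(\lambda,h_\lambda(z))=H(z)=D(p(z))$.
\item[(iv)] We have $p^{-1}(\Gamma)=Z$, and $p^{-1}(x_0)=x_0+(\partial f(x_0)\cap\partial g(x_0))$ for $x_0\in\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The field $b$ is continuous, and $1/\lambda$-Lipschitz in $x$. So the initial value problem $\dot x_\lambda=b(\lambda,x_\lambda)$, $x_1=z$, has a unique solution $x_\lambda(z)$ on $(0,\infty)$, and $(\lambda,z)\mapsto(\lambda,x_\lambda(z))$ is a homeomorphism of $(0,\infty)\times E$. Hence $h_\lambda(z)=T_\lambda^{-1}(x_\lambda(z))$ satisfies (i). By \eqref{eq:transport},
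\begin{equation}\label{eq:const}
W(\lambda,x_\lambda(z))=H(z).
\end{equation}

To prove (ii), write $w=h_\lambda(z)$ and $x=T_\lambda(w)$. Then
\[
b(\lambda,x)=\xi-\lambda\sum_j\frac{\nabla\ell_j}{\ell_j(w)},\qquad\text{where } \xi=\frac1\lambda\Big(w-\frac{x^f+x^g}{2}\Big),
\]
and $|\xi|\le L+\sqrt n$ by Lemma~\ref{lem:est}. Differentiating $T_\lambda(w)=x_\lambda$ in $\lambda$ gives $T_\lambda'(w)\dot w=\xi+\lambda\sum_j\nabla\ell_j/\ell_j(w)$. Take the inner product with $\dot w$ and put $t_j=\lambda\ip{\nabla\ell_j}{\dot w}/\ell_j(w)$. This yields
\[
|\dot w|^2=\ip{\xi}{\dot w}+\sum_j(t_j-t_j^2)\le|\xi||\dot w|+\frac n4 ,
\]
so $|\dot w|\le|\xi|+\sqrt n/2\le\Lambda$. Consequently $h_\lambda$ converges uniformly, as $\lambda\downarrow0$, to a continuous map $p\colon E\to C$, and (ii) holds. Property (iii) follows from \eqref{eq:const} and Lemma~\ref{lem:est}.

We turn to (iv). Let $\alpha\in\partial f(x_0)\cap\partial g(x_0)$. At $x=x_0+\lambda\alpha$ we have $x^f=x^g=x_0$ and $b=\alpha$. So this straight line is the solution through $z=x_0+\alpha$. It follows that $z\in Z$, and $p(z)=x_0$ by Lemma~\ref{lem:est}. Conversely, every $z\in Z$ is of this form, with $x_0=z^f=z^g$ at $\lambda=1$. It remains to prove that $p(z)\in\Gamma$ implies $z\in Z$.

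Since $b$ is monotone in $x$, the distance between two solutions is nondecreasing in $\lambda$. Thus $z\mapsto x_\lambda(z)$ is $1$-Lipschitz for $\lambda\le1$, and \eqref{eq:const} implies
\begin{equation}\label{eq:grad}
|\nabla H(z)|\le|\nabla W(\lambda,x_\lambda(z))|\qquad\text{for } 0<\lambda\le1 .
\end{equation}
Suppose that $x_0=p(z)\in\Gamma$, and choose $\alpha_0\in\partial f(x_0)\cap\partial g(x_0)$. The closed convex set $A=\alpha_0+N(x_0)$ lies in both subdifferentials. Consider
\[
y_\lambda=\frac{x_\lambda-x_0}{\lambda}=\frac{x_\lambda-\bar x_\lambda}{\lambda}+\frac{\bar x_\lambda-x_0}{\lambda}.
\]
The last term has norm at most $\sqrt n+\Lambda$, by Lemma~\ref{lem:est} and (ii). For small $\lambda$, the term before it lies in $N(x_0)$, by \eqref{eq:cones}. So $\dist(y_\lambda,A)$ stays bounded as $\lambda\downarrow0$.

Let $\alpha$ be the point of $A$ nearest to $y=y_\lambda$, and put $\beta=\nabla f_\lambda(x_\lambda)$ and $\gamma=\nabla g_\lambda(x_\lambda)$. Since $\beta\in\partial f(x_\lambda-\lambda\beta)$ and $\alpha\in\partial f(x_0)$, monotonicity gives $\ip{\beta-\alpha}{y-\beta}\ge0$. Likewise, $\ip{\gamma-\alpha}{y-\gamma}\ge0$. With $b=(\beta+\gamma)/2$, the average of these inequalities reads $\ip{b-\alpha}{y-b}\ge\frac14|\beta-\gamma|^2$. As $\lambda\dot y=b-y$, we obtain for $\lambda\le1$, using \eqref{eq:grad},
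\[
-\frac{\lambda}{2}\frac{\mathrm d}{\mathrm d\lambda}\dist(y_\lambda,A)^2
=\ip{y-\alpha}{y-b}=|y-b|^2+\ip{b-\alpha}{y-b}\ge\tfrac14|\nabla H(z)|^2 .
\]
Since $\int_0^1\mathrm d\lambda/\lambda=\infty$ and the distance stays bounded, $\nabla H(z)=0$.
\end{proof}

\subsection{From the flow to homeomorphisms}

The limit $p$ preserves values but may collapse sets to points. We avoid the collapse by stopping each path at a positive value of $\lambda$ that depends on its position.

\begin{lemma}\label{lem:stop}
Let $\tau\colon C\to[0,\infty)$ be $1/(2\Lambda)$-Lipschitz, and let $U=\{\tau>0\}$. Then $\Xi(w)=h_{\tau(w)}^{-1}(w)$ is a homeomorphism of $U\cap C^\circ$ onto $p^{-1}(U)$, and
\[
H(\Xi(w))=G(\tau(w),w),\qquad |p(\Xi(w))-w|\le\Lambda\tau(w).
\]
\end{lemma}

\begin{proof}
Continuity of $\Xi$ and the displayed relations follow from Lemma~\ref{lem:flow}(i)--(iii). For each $z$, the map $\lambda\mapsto\tau(h_\lambda(z))$ is a contraction of $[0,\infty)$ with constant $\frac12$. Its unique fixed point $\lambda(z)$ depends continuously on $z$, and it is positive if and only if $p(z)\in U$. For such $z$, the point $w=h_{\lambda(z)}(z)$ lies in $U\cap C^\circ$ and satisfies $\Xi(w)=z$. Conversely, if $z=\Xi(w)$, then $\tau(w)>0$ is a fixed point. So $p(z)\in U$ and $w=h_{\lambda(z)}(z)$. Thus $z\mapsto h_{\lambda(z)}(z)$ is a continuous inverse of $\Xi$.
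\end{proof}

Stopping early changes the values slightly. Away from $\Gamma$, this error can be removed.

\begin{lemma}\label{lem:exact}
The set $\Gamma$ is closed. There is a homeomorphism $\Psi\colon C^\circ\setminus\Gamma\to E\setminus Z$ such that $H\circ\Psi=D$ and
\begin{equation}\label{eq:ratio}
\tfrac16|w-x|\le|p(\Psi(w))-x|\le6|w-x|\qquad\text{for all } w\in C^\circ\setminus\Gamma,\ x\in\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Put $U=C\setminus\Gamma$ and $U^\circ=U\cap C^\circ$. If $U$ is empty, then $Z=E$ and there is nothing to prove.

\emph{Step 1: Local directions of increase.} The function $\tilde f(x)=\inf_{x'\in C}\{f(x')+L|x-x'|\}$ is a finite convex extension of $f|_C$, so $\partial f=\partial\tilde f+N$ on $C$. Define $\tilde g$ in the same way. For $x_0\in U$, the compact convex set $\partial\tilde f(x_0)-\partial\tilde g(x_0)$ misses the subspace $N(x_0)-N(x_0)$. By separation, there is a vector $u$ orthogonal to $N(x_0)$ whose inner product with every point of that compact set is at least $4$.

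By upper semicontinuity and \eqref{eq:cones}, there is an $r>0$ with two properties. First, every $\ell_j$ that is positive at $x_0$ is positive on the closed ball of radius $2r$ about $x_0$. Second, $\ip{\beta-\gamma}{u}\ge3$ whenever $\beta\in\partial f(x')$ and $\gamma\in\partial g(x'')$ for points $x',x''\in C$ in that ball. In particular, the open ball $O(x_0)$ of radius $r$ misses $\Gamma$, so $\Gamma$ is closed.

For $w\in O(x_0)\cap C^\circ$ and $\lambda\le r/\Lambda$, Lemma~\ref{lem:est} now gives $\ip{\nabla W(\lambda,T_\lambda(w))}{u}\ge3$. Furthermore, $|T'_\lambda(w)u-u|$ is at most a constant times $\lambda^2$, uniformly in these $w$, because the constraints that vanish at $x_0$ contribute nothing. Since $|\nabla W|\le2L$, there is a $\lambda_0>0$ such that
\begin{equation}\label{eq:dir}
\ip{\nabla G(\lambda,w)}{u}\ge2\qquad\text{for } w\in O(x_0)\cap C^\circ,\ 0<\lambda\le\lambda_0 .
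\end{equation}

\emph{Step 2: A flow along which $D$ increases.} Let $O$ be the union of the balls $O(x_0)$, so that $O\cap C=U$. Take a smooth, locally finite partition of unity $(\chi_i)_{i\ge1}$ on $O$, with each $\chi_i$ compactly supported in one of the balls. Let $u_i$ and $\lambda_i$ be the vector and the threshold of that ball, and put $V=\sum_i\chi_iu_i$. Choose a smooth $\sigma>0$ on $O$ with $|\sigma V|\le\min\{1,\dist(\cdot,E\setminus O)\}$, where the distance to the empty set is infinite. Then the flow $\psi_t$ of $\sigma V$ exists in $O$ for all real $t$. By Gronwall's inequality,
\begin{equation}\label{eq:gron}
\tfrac13|w-x|\le|\psi_t(w)-x|\le3|w-x|\qquad\text{for } w\in O,\ x\in\Gamma,\ |t|\le1 .
\end{equation}

If $\ell_j(w)=0$ and $\chi_i(w)>0$, then $\ell_j$ vanishes at the center of the corresponding ball, and so $\ip{\nabla\ell_j}{u_i}=0$. Thus $V$ is tangent to every hyperplane $\{\ell_j=0\}$. The flow therefore preserves the sign of each $\ell_j$, and hence the sets $U$ and $U^\circ$.

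A compact piece of an orbit in $U^\circ$ meets only finitely many supports. On it, \eqref{eq:dir} gives $\ip{\nabla G(\lambda,\cdot)}{V}\ge2$ for small $\lambda$. Integrating and letting $\lambda\downarrow0$, we find
\[
D(\psi_t(w))-D(w)\ge2\int_0^t\sigma(\psi_s(w))\,\mathrm ds>0\qquad\text{for } t>0 .
\]
The first inequality extends by continuity from $U^\circ$ to $U$. So $\eta=\min\{D\circ\psi_1-D,\,D-D\circ\psi_{-1}\}$ is continuous and positive on $U$.

\emph{Step 3: The stopping function.} We choose $\tau=\sum_i\varepsilon_i\chi_i$, with $0<\varepsilon_i\le2^{-i}$, so that $\tau$ is $1/(2\Lambda)$-Lipschitz and, on $U$,
\begin{equation}\label{eq:tau}
\tau\le\min\{\lambda_i:\chi_i>0\},\qquad L\Lambda\tau<\eta,\qquad 3L\Lambda|V||\nabla\tau|\le1,\qquad 2\Lambda\tau\le\dist(\cdot,\Gamma).
\end{equation}
Such a choice exists. Each condition bounds $\tau$ or $|\nabla\tau|$ by a function that is bounded away from zero on compact subsets of $U$, and $C\cap\supp\chi_i$ is such a subset. So we can take $\varepsilon_i$ so small that the $i$th term uses at most the fraction $2^{-i-1}$ of each bound and of the Lipschitz constant. The function $\tau$ is smooth and positive on $O$, and zero elsewhere.

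\emph{Step 4: Correction of the values.} Put $G_\tau(w)=G(\tau(w),w)$ for $w\in U^\circ$. By \eqref{eq:dir}, \eqref{eq:tau} and Lemma~\ref{lem:est},
\[
\ip{\nabla G_\tau}{V}\ge2-3L\Lambda|\nabla\tau||V|\ge1\qquad\text{and}\qquad |G_\tau-D|<\eta .
\]
Thus both $G_\tau$ and $D$ increase strictly along orbits, and $D\circ\psi_{-1}<G_\tau<D\circ\psi_1$. Composing with $\psi_{\pm1}$ gives $G_\tau\circ\psi_{-1}<D<G_\tau\circ\psi_1$.

Hence each $w\in U^\circ$ has a unique $t(w)\in[-1,1]$ with $G_\tau(\psi_{t(w)}(w))=D(w)$. Uniqueness and compactness of $[-1,1]$ make $t(w)$ continuous. Put $\Theta(w)=\psi_{t(w)}(w)$. Exchanging the roles of $D$ and $G_\tau$ gives a second continuous map. It is inverse to $\Theta$, since both functions are injective on each orbit. So $\Theta$ is a homeomorphism of $U^\circ$ with $G_\tau\circ\Theta=D$.

Finally, let $\Psi=\Xi\circ\Theta$, with $\Xi$ from Lemma~\ref{lem:stop}. Its image is $p^{-1}(U)=E\setminus Z$, by Lemma~\ref{lem:flow}(iv), and $H\circ\Psi=D$. For $x\in\Gamma$, the last condition in \eqref{eq:tau} gives $|p(\Psi(w))-\Theta(w)|\le\frac12|\Theta(w)-x|$. Together with \eqref{eq:gron}, this proves \eqref{eq:ratio}.
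\end{proof}

\subsection{The equivalence of the Murphy and ROC differences}\label{app:main}

We return to the setting of Sections~\ref{sec:Murphy} and~\ref{sec:ROC}. Let $\Omega^\MC$ consist of $\Delta^\circ\setminus\Gamma^\MC$ and the costs of the simple contacts. Let $\Omega^\ROC$ consist of $E\setminus\Gamma^\ROC$ and the indices of the simple contacts.

\begin{theorem}\label{thm:main}
Let $X_1$ and $X_2$ be any two forecasts, and let $D=\DM-(\MCB_{X_1}-\MCB_{X_2})$, so that $D=\DM$ if both are calibrated. Then the following statements are true.
\begin{enumerate}
\item[(a)] There is a homeomorphism $\Phi\colon\Omega^\MC\to\Omega^\ROC$ with $\DR\circ\Phi=D$, and with $\Phi(\theta)=v$ for every simple contact $(\theta,v)$.
\item[(b)] For every $\varepsilon>0$, there is a homeomorphism $\Phi_\varepsilon\colon\Delta^\circ\to E$ with $|\DR\circ\Phi_\varepsilon-D|\le\varepsilon$.
\item[(c)] For every open set $I\subseteq\R$, the sets $\{\theta\in\Delta^\circ:D(\theta)\in I\}$ and $\{v\in E:\DR(v)\in I\}$ are homeomorphic.
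\end{enumerate}
\end{theorem}

\begin{proof}
Identify $\Delta$ with its translate $\Delta-\one/m\subset E$, which leaves $\ip{\theta}{v}$ unchanged. Let $f=-B_{X_2}$ and $g=-B_{X_1}$ on $\Delta$, and $+\infty$ elsewhere. Then $D=f-g$, and $\DR=g^*-f^*$ by \eqref{eq:rho}. A pair $(\theta,v)$ is a contact if and only if $v\in\partial f(\theta)\cap\partial g(\theta)$, or equivalently $\theta\in\partial f^*(v)\cap\partial g^*(v)$.

The lemmas apply to $(f,g)$ with $C=\Delta$ and $\Gamma=\Gamma^\MC$. Since $\Delta$ is bounded, the conjugates are finite and Lipschitz. So the lemmas also apply to $(g^*,f^*)$ with $C=E$ and $\Gamma=\Gamma^\ROC$. We mark the maps of this second application with a hat. By \eqref{eq:Moreau},
\[
(g^*)_1-(f^*)_1=f_1-g_1,
\]
so both applications have the same function $H$ and the same set $Z$.

For (b), Lemmas~\ref{lem:est} and~\ref{lem:flow} show that $D\circ h_\lambda$ and $\DR\circ\hat h_\lambda$ both converge uniformly to $H$ as $\lambda\downarrow0$. Take $\Phi_\varepsilon=\hat h_\lambda\circ h_\lambda^{-1}$ with $\lambda$ small.

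For (c), let $U=\{\theta\in\Delta:D(\theta)\in I\}$ and $\tau=\min\{1,\dist(\cdot,\Delta\setminus U)\}/(2\Lambda)$. By Lemma~\ref{lem:stop}, $U\cap\Delta^\circ$ is homeomorphic to $p^{-1}(U)$, which equals $H^{-1}(I)$ by Lemma~\ref{lem:flow}(iii). In the same way, $\{\DR\in I\}$ is homeomorphic to $H^{-1}(I)$.

For (a), take $\Psi$ and $\hat\Psi$ from Lemma~\ref{lem:exact}. If $(\theta,v)$ is a simple contact, then Lemma~\ref{lem:flow}(iv) gives $p^{-1}(\theta)=\hat p^{-1}(v)=\{\theta+v\}$, and we set $\Psi(\theta)=\hat\Psi(v)=\theta+v$. The extended maps are bijections of $\Omega^\MC$ and $\Omega^\ROC$ onto the same subset of $E$. By Lemma~\ref{lem:flow}(iii), they satisfy $H\circ\Psi=D$ and $H\circ\hat\Psi=\DR$. Inequality \eqref{eq:ratio} persists at the added points, because $p(\Psi(\theta))=\theta$ there.

The original domains and ranges are open, so continuity needs checking only at the added points. The inverse of $\Psi$ is continuous at $\theta+v$, since $|\Psi^{-1}(z)-\theta|\le6|p(z)-\theta|$. Now let $\theta_i\to\theta$ in $\Omega^\MC$ and put $z_i=\Psi(\theta_i)$. Then $p(z_i)\to\theta$ by \eqref{eq:ratio}. Fix $\lambda>0$ so that the closed ball of radius $2\Lambda\lambda$ about $\theta$ lies in $\Delta^\circ$. Eventually $h_\lambda(z_i)$ belongs to this compact ball, so $(z_i)$ is bounded. Its limit points lie in $p^{-1}(\theta)$, whence $z_i\to\theta+v$. Thus $\Psi$ is a homeomorphism onto its image. The same argument applies to $\hat\Psi$, and we take $\Phi=\hat\Psi^{-1}\circ\Psi$.
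\end{proof}

The proof applies without change to $f-g$ and $g^*-f^*$ for any two Lipschitz convex functions on a polytope with nonempty interior.

In the next statement, the number of sign changes of a function on an interval is the supremum of those $k$ for which it takes nonzero values of alternating sign at $k+1$ increasing points. The zero function has none.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] For calibrated forecasts of a binary outcome and every $t\in\R$, the functions $\DM-t$ and $\DR-t$ from \eqref{eq:binary} have the same number of sign changes, finite or infinite.
\item[(b)] For arbitrary forecasts, let $\mu=\sup_{\Delta^\circ}|\MCB_{X_1}-\MCB_{X_2}|$. Then
\[
\inf_\Phi\,\sup_{\Delta^\circ}|\DR\circ\Phi-\DM|\le\mu,
\]
where $\Phi$ ranges over the homeomorphisms of $\Delta^\circ$ onto $E$. Equality holds whenever the two ROC surfaces coincide.
\end{enumerate}
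\end{corollary}

\begin{proof}
For (a), note that homeomorphisms of intervals are monotone. For small $\varepsilon$, the map $\Phi_\varepsilon$ or its inverse therefore carries any given finite alternating sequence for one function to an alternating sequence for the other. Restricting $\DR$ to $c\in[0,1]$ does not change its count, as it is constant on $(-\infty,0]$ and on $[1,\infty)$.

The inequality in (b) follows from Theorem~\ref{thm:main}(b). If the ROC surfaces coincide, then $\DR=0$ and $B_{X_1}=B_{X_2}$, so the supremum equals $\mu$ for every $\Phi$.
\end{proof}

The case $t=0$ of part (a) contains Theorem 2(b) of \citet{DGJV}. We finish with the precise form of Fact~\ref{fact:density}. The inversion formula in its proof is adapted from multivariate extreme value theory \citep{CT}.

\begin{proposition}\label{prop:density}
Consider calibrated forecasts in the classwise setting.
\begin{enumerate}
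\item[(a)] If $X_1$ or $X_2$ has a positive Lebesgue density on the probability simplex, then $\Omega^\MC=\Delta^\circ$.
\item[(b)] For every smooth function $\delta$ with compact support in $\Delta^\circ$, there are an $\varepsilon>0$ and calibrated forecasts with positive densities such that $\DM=\varepsilon\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Under calibration,
\begin{equation}\label{eq:max}
B_X(\theta)=\sum_k\theta_k\,\QQ(Y=k)-\EE\max_k\theta_kX(k).
\end{equation}

For (a), let $X$ be the forecast with a positive density, and let $(\theta,v)$ be a contact with $\theta\in\Delta^\circ$. Ties in \eqref{eq:max} have probability zero, so $B_X$ is differentiable at $\theta$, and $\theta$ determines $v$. Suppose that $(\theta',v)$ is a contact with $\theta'\ne\theta$. Then $B_X$ is affine between $\theta$ and $\theta'$. This forces $\theta_kX(k)$ and $\theta'_kX(k)$ to have a common maximizing index almost surely. Choose $k$ and $l$ with $\theta'_k/\theta_k>\theta'_l/\theta_l$, and a probability vector $x$ supported on $\{k,l\}$ with $\theta'_l/\theta'_k<x(k)/x(l)<\theta_l/\theta_k$. On a neighborhood of $x$, the unique maximizer is $l$ for $\theta$ and $k$ for $\theta'$. This neighborhood has positive probability, a contradiction. So the contact is simple.

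For (b), extend $\delta$ homogeneously of degree one to the open orthant. Put $\varphi(s)=\delta(1/s)$, with reciprocals taken coordinatewise. Then $\varphi$ is smooth and homogeneous of degree $-1$. It vanishes outside a closed cone that meets the coordinate hyperplanes only at the origin. The function $\kappa=-\partial_0\cdots\partial_{K-1}\varphi$ is homogeneous of degree $-K-1$.

Fix $\theta\in\Delta^\circ$. For large $R$, the integral of $\kappa$ over $[0,R\one]\setminus[0,1/\theta]$ equals $\varphi(1/\theta)-\varphi(R\one)$. To see this, cut $\varphi$ off smoothly near the origin and integrate the mixed derivative over each of the two boxes. Let $R\to\infty$ and substitute $s=rx$, with $x$ in the simplex and $\mathrm ds=r^{K-1}\mathrm dr\,\mathrm dx$. This gives
\[
\delta(\theta)=\int\kappa(x)\int_{1/\max_k\theta_kx(k)}^\infty r^{-2}\,\mathrm dr\,\mathrm dx=\int\max_k\theta_kx(k)\,\kappa(x)\,\mathrm dx .
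\]
Letting $\theta$ tend to the vertices shows that $\int x(k)\kappa(x)\,\mathrm dx=0$ for each $k$, and hence that $\int\kappa(x)\,\mathrm dx=0$.

Let $\nu_1$ be the uniform density on the simplex, and let $\nu_2=\nu_1+\varepsilon\kappa$, which is a positive density for small $\varepsilon$. Both have mean $\one/K$. Take $Y$ uniform and, given $Y=k$, draw $X_1$ and $X_2$ independently with densities $Kx(k)\nu_1(x)$ and $Kx(k)\nu_2(x)$. Then $X_i$ is calibrated with density $\nu_i$, and \eqref{eq:max} gives $\DM=\varepsilon\delta$.
\end{proof}

\end{document}
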